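# A Short Sample-Path Proof of the Throughput Versus Complexity Tradeoffs of Sarkar and Ray

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar and Ray showed that local scheduling policies based on graph partitioning can support a fraction $1-\epsilon$ of any rate vector in the interior of the maximum throughput region, with a computation time that does not grow with the network. Their result assumes bounded i.i.d. arrivals. It covers trees and graphs with bounded cycle length under primary interference, and geometric and quasi-geometric graphs under primary or secondary interference. The time depends on $\epsilon$, the maximum degree and the parameter of the graph class. We give a short proof of this result, for the same policies and the same almost-sure notion of stability. It rests on one lemma: a nonnegative process with bounded upward jumps has a bounded time average whenever its product with a bounded i.i.d. sequence of positive mean does. The two may be arbitrarily dependent. This lemma replaces Foster's theorem, the special Lyapunov function for trees, and Tassiulas's theorem on randomized scheduling.

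## I. Introduction

A wireless scheduler must choose a set of non-interfering links in every slot. An optimal choice involves the entire network, whereas a fast choice must be local. Sarkar and Ray [1] reconciled these demands by silencing a few links in each slot, so that the others fall into small components that can be scheduled in parallel. Their policies use $k$ different sets of silenced links.

We prove their main result in the following form. Let arrivals be bounded and i.i.d. over time, let $\lambda$ be interior to the maximum throughput region, and let $0<\epsilon<1$. *Each policy in the table is stable at arrival rate $(1-\epsilon)\lambda$ whenever $k\ge b/\epsilon$.* Here $\Delta$ is the maximum degree.

| Theorem | Network, interference | Policy | $b$ | $b$ in [1] | Computation time |
|---|---|---|---|---|---|
| 1 | tree, primary | TPM$(k)$ | 1 | 1 | $O(\Delta k)$ |
| 2 | cycles of length $\le H$, primary | $H$-LCPM$(k)$ | 1 | 4 | $O(\Delta^{3(k+1)H})$ |
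| 3 | geometric, primary | GGPM$(k)$ | 2 | 12 | $O(\Delta^3k^6)$ |
| 4 | geometric, secondary | GGPIS$(k)$ | 6 | 80 | $(\Delta k)^{O(k^2)}$ |
| 5 | geometric, primary | GGPGI$(k)$ | 2 | 4 | $O(\Delta^2k^2)$ |
| 5 | geometric, secondary | GGPGI$(k)$ | 6 | 6 | $O(\Delta^2k^2)$ |

In particular, time $O(\Delta/\epsilon)$ suffices in trees and time $O(\Delta^2/\epsilon^2)$ in geometric graphs. Theorems 1–5 are numbered as in [1]. We also prove the general framework of [1] (Section VI-A) and its extensions to quasi-geometric graphs (Section VI-D) and multi-hop sessions (Section VII).

The idea of the proof is as follows. A quantity that rises at bounded speed cannot be large on average and yet small at a positive-density set of i.i.d. inspection times, even if it knows those times in advance. Lemma 2 proves a signed version of this statement by one summation by parts. Applied to the queue lengths, it gives stability directly. Applied to the amount by which a randomized schedule falls short of a fixed competitor, it shows that this shortfall is bounded on average. We therefore need no Markov chain, martingale or conditional drift estimate.

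## II. Related Literature

The proof in [1] has three separate parts. For trees it uses a Lyapunov function with cross terms and geometrically decreasing weights. For the maximum weight policies it introduces *$c$-approximate* families of link sets, and verifies this property by a charging argument for each network class. Both parts end with Foster's theorem. For GGPGI it invokes the theorem of Tassiulas [14] on pick-and-compare scheduling.

The charging arguments can be avoided by a known device: delete the silenced links from a competing schedule, and count how often each link is deleted. This is the shifting argument of Baker [2] and of Hochbaum and Maass [6], and the smaller constants in our table come from it. Jung and Shah [7] and Zhou *et al.* [16] also use varying partitions for scheduling. Sanghavi *et al.* [13] attain any fraction below one with constant overhead under primary interference, using a different policy. Both [13] and [16] rely on an extension of Tassiulas's theorem. Li and Negi [9] treat priority scheduling by induction on the priorities, for the weaker notion of rate stability. Neely [11] derives almost-sure bounds from a drift condition without Markov chains, through a higher moment estimate and the martingale strong law. In [12] he uses sample-path drift over frames of fixed length.

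Thus, even after the shifting argument is adopted, the proofs known to us need a theorem converting drift into almost-sure bounds, a theorem on pick-and-compare, and a separate Lyapunov function for trees. Our contribution is to replace all three by Lemma 2.

Several ingredients are borrowed. The quadratic identity in Lemma 3 and the comparison with a convex combination of schedules go back to Tassiulas and Ephremides [15]. The supremum in Lemma 2 is Loynes's variable [10], taken forward in time. Correcting a Lyapunov function by sums of future noise is the idea of the perturbed Lyapunov method [3]. Giaccone *et al.* [5] use the fact that a retained schedule loses weight only at bounded speed. We are not aware of an earlier statement of Lemma 2, although it is elementary.

## III. System Model

We use the model of [1]. The network is a finite graph $G=(V,E)$ with maximum degree $\Delta$, in which certain pairs of links interfere. Under *primary* interference, two links interfere if they share a node. Under *secondary* interference, they also interfere if a link joins an end of one to an end of the other. A set of links is *independent* if no two of its members interfere. Let $I^X$ be the indicator vector of a set $X$, and let $\mathcal P$ be the convex hull of the vectors $I^X$ with $X$ independent.

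In each slot a policy schedules an independent set, and each scheduled non-empty queue sends one packet. Until Section VII, every packet crosses one link. The vector of link queue lengths obeys
$$Q(t+1)=Q(t)+A(t)-D(t), \tag{1}$$
where $Q(0)$ is fixed, $D(t)$ records the departures, and the arrival vectors $A(t)$ are bounded and i.i.d. The *arrival rate* is $\mathbb E A(t)$. A policy's coin tosses are independent of the arrivals and of each other.

**Definition 1.** A real random process $u(t)$ is *tame* if there is a constant $\Gamma<\infty$ such that
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}u(t)\le\Gamma\qquad\text{with probability }1.$$
The network is *stable* if every queue length is tame.

This is the stability notion of [1]. Finite sums and positive multiples of tame processes are tame, and so is any process bounded above by a tame one. Let $\Lambda_\pi$ be the set of arrival rates at which policy $\pi$ is stable. The *maximum throughput region* is $\Lambda=\bigcup_\pi\Lambda_\pi$.

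Throughout, $0<\epsilon<1$. The statements in [1] with a factor $1-b/k$ are the case $\epsilon=b/k$. They are trivial when $k=b$, since no packets then arrive.

Computation time is counted as in [1]. The partitions are fixed in advance, components work in parallel, and an arithmetic operation or an exchange between neighbors takes unit time. In slot $t$ all links know a common index $i(t)$, drawn afresh and uniformly from $\{0,\dots,k-1\}$. A policy is in INFORMATION$(r)$ if each link needs to learn the states only of links within $r$ hops.

We use two standard results.

* *The ergodic theorem* [4, Ch. 6]. If $Z(0),Z(1),\dots$ are i.i.d. and $M(t)=F(Z(t),Z(t+1),\dots)$ is integrable for a fixed measurable $F$, then $T^{-1}\sum_{t<T}M(t)\to\mathbb E M(0)$ almost surely.
* A maximum weight matching on $n$ nodes can be found in time $O(n^3)$ [8].

## IV. A Criterion for Stability

We need only the easy half of the usual description of $\Lambda$.

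**Lemma 1.** $\Lambda\subseteq\mathcal P$. Hence, if $\lambda\in\operatorname{Int}(\Lambda)$, there is $\rho\in\mathcal P$ with $\rho_l>\lambda_l$ for every link $l$.

*Proof.* In a stable network, the total backlog is almost surely bounded along some sequence of times $T_n\to\infty$. By (1) and the strong law, $T_n^{-1}\sum_{t<T_n}D(t)$ converges to the arrival rate. These averages lie in the closed set $\mathcal P$. ∎

We now state the key lemma.

**Lemma 2.** Let $x(t)$ be nonnegative random vectors whose coordinates increase by at most a constant $K$ in each step. Let $Z(t)$ be bounded i.i.d. vectors with positive mean in every coordinate. If $x(t)\cdot Z(t)$ is tame, then every coordinate of $x(t)$ is tame.

No independence between $x$ and $Z$ is assumed. Intuitively, $x$ could hide only in stretches where $Z$ is unusually small, and these stretches are too short for $x$ to climb far.

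*Proof.* Choose $\eta>0$ smaller than every $\mathbb E Z_l(t)$. Fix a coordinate $l$, and put
$$W(t)=\eta-Z_l(t),\qquad M(t)=\sup_{n\ge0}\ \sum_{s=t}^{t+n-1}W(s)\ \ge 0 .$$
Since $W$ is bounded with negative mean, $\varphi=\mathbb E e^{\theta W(0)}<1$ for some small $\theta>0$. Bounding a supremum by a sum gives $\mathbb E e^{\theta M(0)}\le\sum_n\varphi^n<\infty$. By the ergodic theorem, $M$ is tame.

By definition, $W(t)\le M(t)-M(t+1)$. Multiply by $x_l(t)\ge 0$, sum by parts, and drop the last term $-x_l(T-1)M(T)\le0$:
$$\sum_{t=0}^{T-1}x_l(t)W(t)\le x_l(0)M(0)+\sum_{t=1}^{T-1}\bigl(x_l(t)-x_l(t-1)\bigr)M(t)\le x_l(0)M(0)+K\sum_{t=1}^{T-1}M(t).$$
Thus $x_l(\eta-Z_l)$ is tame for each $l$. Adding these processes to $x\cdot Z$ shows that $\eta\sum_l x_l$ is tame. ∎

It follows that a policy is stable if it keeps up, in weight, with a reference service $Y$ that outpaces the arrivals.

**Lemma 3.** Let nonnegative vectors $Q(t)$ satisfy (1) with $A-D$ bounded. Suppose that there are vectors $Y(t)$ such that

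* (a) $Y(t)-A(t)$ is bounded and i.i.d., with positive mean in every coordinate;
* (b) $Q(t)\cdot(Y(t)-D(t))$ is tame.

Then every coordinate of $Q$ is tame.

*Proof.* By (1),
$$2Q(t)\cdot(D(t)-A(t))=\|Q(t)\|^2-\|Q(t+1)\|^2+\|A(t)-D(t)\|^2 .$$
The first two terms telescope and the third is bounded, so $Q\cdot(D-A)$ is tame. Adding (b) shows that $Q\cdot(Y-A)$ is tame. Apply Lemma 2. ∎

## V. INFORMATION(1) Policy for Tree Topologies

Let $G$ be a rooted tree with primary interference. The *level* of a node is its distance from the root, and the *top* of a link is its end of smaller level. Links with the same top are *siblings*, and are given a fixed order. Let $J_l$ consist of the earlier siblings of $l$ and the link, if any, from the top of $l$ towards the root. Let $L^{(j)}$ be the set of links whose top has level $j$ modulo $k$.

**Policy TPM$(k)$.** Link $l$ is scheduled in slot $t$ exactly when $l\notin L^{(i(t))}$, $Q_l(t)>0$, and no link of $J_l$ is scheduled.

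Of any two adjacent links, one lies in the set $J$ of the other, so the schedule is a matching. Each link announces its decision to adjacent links with one bit, and the policy is in INFORMATION(1). A chain of links waiting for one another contains at most $\Delta$ links per level and stops at a silenced level. The computation time is therefore $O(\Delta k)$.

**Theorem 1.** In a tree with primary interference, if $\lambda\in\operatorname{Int}(\Lambda)$ and $k\ge1/\epsilon$, then $(1-\epsilon)\lambda\in\Lambda_{\mathrm{TPM}(k)}$.

The idea is to merge $l$ and $J_l$ into one queue. This queue wastes a slot offered to $l$ only when its whole backlog lies in $J_l$, which is tame by induction.

*Proof.* Order the links by the level of their tops, respecting the order of siblings. The links of $J_l$ precede $l$, so we may assume that their queues are tame.

Let $\bar Q,\bar A,\bar D,\bar\lambda$ denote sums over $J_l\cup\{l\}$. These links share a node, so $\bar\lambda<1$ by Lemma 1. Put $Y(t)=\mathbf 1\{l\notin L^{(i(t))}\}$. Then
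$$\mathbb E Y=1-1/k\ge1-\epsilon>(1-\epsilon)\bar\lambda=\mathbb E\bar A.$$
If $Q_l>0$, the policy ensures $\bar D\ge Y$. If $Q_l=0$, then $\bar Q=\sum_{l'\in J_l}Q_{l'}$. In either case,
$$\bar Q\,(Y-\bar D)\le\sum_{l'\in J_l}Q_{l'} .$$
By Lemma 3, $\bar Q$ is tame, and hence so is $Q_l$. ∎

## VI. INFORMATION($k$) Policies for Other Networks and Interference Models

### A. General Framework

Consider any network and any interference relation.

**Definition 2.** Sets $L^{(0)},\dots,L^{(k-1)}\subseteq E$ form a *$b$-separating family* if each link lies in at most $b$ of them and, for each $j$, links in different components of $G^{(j)}=(V,E\setminus L^{(j)})$ do not interfere.

The second condition is automatic under primary interference.

**Policy $\pi(k)$.** In each component of $G^{(i(t))}$, schedule an independent set of maximum weight, where link $l$ has weight $Q_l(t)$. Ties are broken arbitrarily.

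**Lemma 4.** For a $b$-separating family, if $\lambda\in\operatorname{Int}(\Lambda)$ and $k\ge b/\epsilon$, then $(1-\epsilon)\lambda\in\Lambda_{\pi(k)}$.

*Proof.* Take $\rho$ from Lemma 1 and put $Y_l(t)=\rho_l\mathbf 1\{l\notin L^{(i(t))}\}$. Then $\mathbb E Y_l\ge(1-b/k)\rho_l>(1-\epsilon)\lambda_l$. For every independent $X$, the schedule weighs at least as much as $X\setminus L^{(i(t))}$. Averaging over the convex combination that represents $\rho$ gives $Q\cdot D\ge Q\cdot Y$. Apply Lemma 3. ∎

This contains Lemma 2 of [1]. That lemma assumes the same separation of components, and assumes that the family is *$c$-approximate*. This means that, for all nonnegative link weights and all independent sets $X_j\subseteq L^{(j)}$, the weights of the $X_j$ sum to at most $c$ times the maximum weight of an independent set. Putting all the weight on one link shows that this link lies in at most $c$ of the sets. So the family is $c$-separating.

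### B. Graphs with Limited Cyclicity

Let $G$ have primary interference and no cycle longer than $H$, where $H\ge1$ is an integer. We may assume that $G$ is connected. Measure levels in a rooted spanning tree, and let $L^{(j)}$ consist of the links $(u,v)$ such that
$$\operatorname{level}(u)\le h<\operatorname{level}(v)\quad\text{for some } h\equiv jH\pmod{kH}.$$
The policy $H$-LCPM$(k)$ is $\pi(k)$ for these sets.

**Theorem 2.** In this setting, if $\lambda\in\operatorname{Int}(\Lambda)$ and $k\ge1/\epsilon$, then $(1-\epsilon)\lambda\in\Lambda_{H\text{-LCPM}(k)}$. The policy is in INFORMATION$(O(kH))$ and takes time $O(\Delta^{3(k+1)H})$.

*Proof.* The ends of any link are joined by a tree path of length at most $H$. Hence $[\operatorname{level}(u),\operatorname{level}(v))$ contains at most one multiple of $H$. The family is therefore $1$-separating, and Lemma 4 applies.

The levels in a component of $G^{(j)}$ lie in an interval $(h,h+kH]$. By the same bound on tree paths, the two ends of each link in the component have the same ancestor at level $\max(0,h-H)$. So all its nodes share this ancestor, and lie within $(k+1)H$ hops of it. The component thus has $O(\Delta^{(k+1)H})$ nodes, and the matching algorithm gives the time bound. ∎

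### C. Geometric Graphs

Take the transmission range as the unit of length. In a *geometric* graph the nodes lie in the first quadrant of the plane, and two nodes are linked exactly when their distance is less than $1$.

*Grid $j$* consists of the lines $x=m$ and $y=m$ for integers $m\ge0$ with $m\equiv j\pmod k$. Under primary interference, $L^{(j)}$ consists of the links whose segments meet grid $j$. Under secondary interference, it consists of the links with an end within distance $1$ of grid $j$. The resulting policies $\pi(k)$ are GGPM$(k)$ and GGPIS$(k)$, respectively.

**Lemma 5.** These families are $2$-separating and $6$-separating, respectively. The nodes of each component of $G^{(j)}$ are covered by $4k^2$ cliques of $G$. In particular, a component has $O(\Delta k^2)$ nodes and $O(\Delta^2k^2)$ links.

*Proof.* A link projects onto each axis as an interval of length less than $1$. This interval contains at most one integer, and at most three integers lie within distance $1$ of it. Each line belongs to only one grid, which gives the counts $2$ and $6$.

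Under secondary interference, a link joining the ends of two links of $G^{(j)}$ has neither end within distance $1$ of the grid. It therefore belongs to $G^{(j)}$, so interfering links of $G^{(j)}$ lie in one component.

In both models, no link of $G^{(j)}$ meets the grid, so each component lies in a square of side $k$. Divide this square into $4k^2$ squares of side $1/2$. The nodes in each small square form a clique, and a clique has at most $\Delta+1$ nodes. ∎

Every policy in this subsection works within components, and so is in INFORMATION$(O(\Delta k^2))$.

**Theorem 3.** In a geometric graph with primary interference, if $\lambda\in\operatorname{Int}(\Lambda)$ and $k\ge2/\epsilon$, then $(1-\epsilon)\lambda\in\Lambda_{\mathrm{GGPM}(k)}$. The computation time is $O(\Delta^3k^6)$.

**Theorem 4.** In a geometric graph with secondary interference, if $\lambda\in\operatorname{Int}(\Lambda)$ and $k\ge6/\epsilon$, then $(1-\epsilon)\lambda\in\Lambda_{\mathrm{GGPIS}(k)}$. The computation time is $(\Delta k)^{O(k^2)}$.

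*Proof of Theorems 3 and 4.* Stability follows from Lemmas 4 and 5. GGPM computes a matching on $O(\Delta k^2)$ nodes. Under secondary interference, at most one link of an independent set touches any given clique. So GGPIS need only examine the sets of at most $4k^2$ links in each component. ∎

We next treat the faster policy, which improves its schedule gradually. Let $b=6$ under secondary interference and $b=2$ under primary interference; any larger integer also works. Let $k>b$. For each link $l$, fix a set $\psi_l$ of exactly $b$ indices that includes every $j$ with $l\in L^{(j)}$. Put $E_j=\{l:j\notin\psi_l\}$.

**Policy GGPGI$(k)$.** Link $l$ keeps a queue $Q_{lj}$ for each of the $k-b$ indices $j\notin\psi_l$, and each arriving packet joins one of these uniformly at random. In slots congruent to $j$ modulo $k$, only the queues $Q_{lj}$ with $l\in E_j$ may be served. Each component of $G^{(j)}$ then does the following.

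1. It forms a *proposal* by scanning its links of $E_j$ in a fixed order. Each link that does not conflict with an earlier choice is chosen with a fixed probability $p\in(0,1)$.
2. It compares the proposal with the set it scheduled $k$ slots earlier (initially empty), using the current lengths $Q_{lj}$ as weights. It schedules the proposal if that is heavier, and the old set otherwise.

To detect conflicts, each chosen link marks its ends and, under secondary interference, their neighbors. The scan and the comparison then take $O(\Delta)$ steps per node. By Lemma 5, the computation time is $O(\Delta^2k^2)$.

**Theorem 5.** In a geometric graph with primary or secondary interference, and with $b$ as above, if $\lambda\in\operatorname{Int}(\Lambda)$ and $k\ge b/\epsilon$, then $(1-\epsilon)\lambda\in\Lambda_{\mathrm{GGPGI}(k)}$.

The shortfall of the schedule against a fixed set $X$ rises at bounded speed and vanishes whenever $X$ is proposed. This is exactly the situation of Lemma 2.

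*Proof.* Fix $j$, and observe the queues $Q_{lj}$, $l\in E_j$, in slots $mk+j$ for $m=0,1,\dots$. Let $Q(m)$ be their lengths, $D(m)$ their departures, and $A(m)$ their arrivals before the next observation. Then (1) holds, and the $A(m)$ are bounded and i.i.d., with
$$\mathbb E A_l(m)=\frac{k(1-\epsilon)\lambda_l}{k-b}\le\lambda_l. \tag{2}$$

Let $S(m)$ be the indicator of the schedule, and $U(m)$ the union of the proposals. The sets $U(m)$ are i.i.d., and each independent $X\subseteq E_j$ occurs with positive probability. For each such $X$, put
$$g_X(m)=\max\bigl\{0,\ Q(m)\cdot(I^X-S(m))\bigr\}.$$
The new schedule weighs at least as much as the old one, so
$$g_X(m+1)\le\max\bigl\{0,\ Q(m+1)\cdot(I^X-S(m))\bigr\}\le g_X(m)+\|Q(m+1)-Q(m)\|_1,$$
and the last term is bounded. The schedule also weighs at least as much as the proposal, so $g_X(m)\mathbf 1\{U(m)=X\}=0$. Lemma 2, with $Z(m)=\mathbf 1\{U(m)=X\}$, shows that $g_X$ is tame.

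Let $Y$ be the restriction to $E_j$ of the vector $\rho$ from Lemma 1. It is a convex combination of the vectors $I^X$ just considered. Since $D$ and $S$ differ only at empty queues,
$$Q\cdot(Y-D)=Q\cdot(Y-S)\le\sum_X g_X .$$
By (2) and Lemma 3, the observed queues are tame. They change by a bounded amount between observations, so each $Q_{lj}$ is tame over all slots. Hence so is $Q_l=\sum_jQ_{lj}$. ∎

### D. Quasi-Geometric Graphs

In a *quasi-geometric* graph with parameter $\iota\in(0,1)$, every link is shorter than $1$, and any two nodes closer than $\iota$ are linked. Use squares of side at most $\iota/2$ in the proof of Lemma 5. The number of cliques becomes $\lceil2k/\iota\rceil^2$, and nothing else changes.

Theorems 3–5 therefore hold for these graphs, with $k/\iota$ in place of $k$ in the time and information bounds. In particular, GGPGI$(\lceil b/\epsilon\rceil)$ takes time $O(\Delta^2/(\iota^2\epsilon^2))$.

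*Remark.* The proofs so far use $\lambda\in\operatorname{Int}(\Lambda)$ only to obtain $\rho$. If $\lambda\in\Lambda$ and $0<\delta<1$, then $(1-\delta)\lambda$ lies strictly below $(1-\delta)\lambda+(\delta/|E|)\mathbf 1\in\mathcal P$. Writing $1-\epsilon=(1-b/k)(1-\delta)$, we see that Theorems 1–5 hold for every $\lambda\in\Lambda$ when $k>b/\epsilon$.

## VII. Multi-Hop Sessions

### A. Generalized System Model

Each session $s$ now follows a fixed route, and rate vectors are indexed by sessions. There is one queue for each hop $a$ of each session. Write $s(a)$ for its session, $l(a)$ for its link, and $h(a)\ge1$ for its position on the route. Write $a^-$ and $a^+$ for the previous and next hops; terms indexed by a nonexistent hop are zero. External arrivals enter at first hops, and
$$Q(t+1)=Q(t)+A(t)-RD(t),\qquad (Ry)_a=y_a-y_{a^-}.$$
For every vector $y$,
$$Q\cdot Ry=\sum_a(Q_a-Q_{a^+})\,y_a. \tag{3}$$

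### B. Scheduling Policy and Throughput Guarantee

The policy $\pi_{MH}(k)$ is $\pi(k)$ with link weights
$$w_l=\max\bigl(\{0\}\cup\{Q_a-Q_{a^+}:l(a)=l\}\bigr).$$
Links of weight zero stay idle. A scheduled link serves a hop attaining $w_l$, whose queue is necessarily non-empty. If at most $\mu$ hops use any link, computing the weights adds $O(\mu)$ to the computation time.

**Theorem 6.** For multi-hop sessions and a $b$-separating family, if $\lambda\in\operatorname{Int}(\Lambda)$ and $k\ge b/\epsilon$, then $(1-\epsilon)\lambda\in\Lambda_{\pi_{MH}(k)}$.

Here the reference service runs slightly faster at each successive hop.

*Proof.* Choose $\delta>0$ with $\lambda+\delta\mathbf 1\in\Lambda$, and consider a policy that is stable at this rate. Along the times $T_n$ in the proof of Lemma 1, the service frequency of each hop $a$ tends to $\lambda_{s(a)}+\delta$. Hence the link loads $\rho_l=\sum_{a:\,l(a)=l}(\lambda_{s(a)}+\delta)$ form a vector in $\mathcal P$.

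Choose $\eta>0$ with $\eta h(a)\le\delta$ for all $a$. Let $p_l=\Pr(l\notin L^{(i(t))})\ge1-\epsilon$, and put
$$y_a(t)=\frac{1-\epsilon}{p_{l(a)}}\,\bigl(\lambda_{s(a)}+\eta h(a)\bigr)\,\mathbf 1\{l(a)\notin L^{(i(t))}\}.$$
At arrival rate $(1-\epsilon)\lambda$, every coordinate of $Ry(t)-A(t)$ has mean $(1-\epsilon)\eta>0$. By (3) and the averaging in Lemma 4,
$$Q\cdot Ry\le\sum_{l\notin L^{(i(t))}}w_l\rho_l\le Q\cdot RD .$$
Apply Lemma 3 with $Y=Ry$, and with $RD$ in place of $D$. ∎

This contains Lemma 7 of [1]. Applied to the families of Section VI, it gives the multi-hop versions of Theorems 2–4.

## VIII. Conclusion

For bounded i.i.d. arrivals, the throughput guarantees of Sarkar and Ray follow by comparing each policy with a reference service that ignores the queue lengths. The policies differ only in how far they can fall behind this reference in weight. The maximum weight policies never fall behind. The tree policy falls behind by at most the backlog of earlier links. The gradual improvement policy falls behind by at most a sum of shortfalls, each of which vanishes at i.i.d. times. Lemma 2 turns each of these bounds into almost-sure stability.
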